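# A short proof of asymptotic normality for conditional-sum-of-squares estimates under long memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Robinson's (2006) central limit theorem for conditional-sum-of-squares (CSS) estimates of stationary long memory models. The truncation errors are treated as a single vector, which is fixed once the pre-sample is given. Their effect on the score is then controlled by one matrix norm. Only second moments are needed, and the innovations may be martingale differences. We also make explicit, and weaken, a condition that the original proof uses but the original statement omits. An example shows that some such condition is necessary.

## 1. Introduction

Let $x_t$, $t\in\mathbb Z$, be a real, strictly stationary and ergodic process with zero mean and finite variance, obeying the autoregression

$$\sum_{j=0}^\infty \alpha_j(\theta_0)x_{t-j}=\varepsilon_t. \tag{1.1}$$

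The $\alpha_j$ are known real functions on a compact set $\Theta\subset\mathbb R^p$ containing $\theta_0$, with $\alpha_0\equiv1$. The innovation $\varepsilon_t$ has variance $\sigma_0^2>0$ and is uncorrelated with $x_u$ for $u<t$. Put $\alpha(s;\theta)=\sum_j\alpha_j(\theta)s^j$ for $|s|=1$. Long memory arises when

$$\alpha(s;\theta_0)=(1-s)^\delta\alpha^*(s),\qquad 0<\delta<\tfrac12, \tag{1.2}$$

with $|\alpha^*|$ bounded and bounded away from zero. A CSS estimate $\hat\theta_n$ is a measurable minimizer over $\Theta$ of

$$s_n(\theta)=\frac1n\sum_{t=1}^n e_t^2(\theta),\qquad e_t(\theta)=\sum_{j=0}^{t-1}\alpha_j(\theta)x_{t-j}. \tag{1.3}$$

Central limit theorems for Whittle and Gaussian likelihood estimates under long memory are due to Fox and Taqqu [5], Dahlhaus [4] and Giraitis and Surgailis [6]. The obstacle peculiar to CSS is the truncation error

$$d_t=\varepsilon_t-e_t(\theta_0)=\sum_{j\ge t}\alpha_j(\theta_0)x_{t-j}. \tag{1.4}$$

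With $h_t=\partial e_t(\theta_0)/\partial\theta$, the score is proportional to $\sum h_t\varepsilon_t-\sum h_td_t$. The first sum is a martingale, and the second must be shown to be $o_p(n^{1/2})$. Since $Ed_t^2$ is typically of order $1/t$, termwise estimation gives only $O_p(n^{1/2})$.

Robinson [13] overcame this by splitting the error in the score into three sums and expanding in the pre-sample innovations. His argument rests on the coefficient estimates of Robinson [12], notably Lemmas 14 and 16 there, and assumes fourth moments. Later treatments include Boubacar Maïnassara, Esstafa and Saussereau [3], for fractional ARIMA models with mixing errors, and Bardet and Tchabo Mbienkeu [1], for regularly varying coefficients. Their settings differ from ours, but they too work with decay rates for the coefficients and their derivatives, and assume at least four moments. Hualde and Robinson [9] study processes that vanish before the sample, for which fractional differencing involves no truncation error.

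Our argument is as follows. Stack the values for $t=1,\dots,n$ into vectors. Then (1.4) reads $Ax=\varepsilon-d$ for a triangular matrix $A$. Each coordinate of $\sum h_td_t$ therefore has the form

$$d'M\varepsilon-d'Md$$

with $M$ nonrandom. The vector $d$ depends only on the pre-sample, so both terms are controlled by $\|M\|$ and $E\|d\|^2$. One elementary variance inequality shows that these are $O(n^\delta)$ and $O(\log n)$ respectively, and $n^\delta\log n=o(n^{1/2})$. No decay rate is needed for the moving average coefficients or for the derivatives of the $\alpha_j$.

Several ingredients are known. The rate $1/t$ is in [12] and in Godet [7], and the dependence of $d_t$ on the pre-sample alone is used in [12, 13]. Johansen and Nielsen [11] condition on initial values to study the bias of CSS in nonstationary models. Norm bounds for Toeplitz matrices are a standard tool for the Gaussian likelihood, as in [4]. The reduction of limit theorems to finite filters by uniform approximation follows Hannan [8]. Our contribution is the treatment of $\sum h_td_t$ just described, and the short complete proof to which it leads.

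Section 2 proves strong consistency. Section 3 proves asymptotic normality, including the steps omitted in [13]. The statement printed in [13] needs two repairs, both explained in Section 3: its covariance formula is misprinted, and it omits a condition on which its proof depends. Section 4 shows that without any such condition the statement is false.

## 2. Almost sure convergence

This section does not use (1.2). As in [13], we assume that $|\alpha(s;\theta)|$ is continuous in $\theta$ for each $s$, that for $\theta\ne\theta_0$ the functions $\alpha(\cdot;\theta)$ and $\alpha(\cdot;\theta_0)$ differ on a set of positive Lebesgue measure, and that

$$\sum_{j=0}^\infty\sup_{\Theta}|\alpha_j(\theta)|<\infty. \tag{2.1}$$

Write $\alpha(\theta)=\alpha(\cdot;\theta)$ and $\alpha=\alpha(\theta_0)$. A series without its time index denotes a column vector, as in $x=(x_1,\dots,x_n)'$. We use $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $K$ for finite constants not depending on $n$.

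For a bounded function $\phi$ on the unit circle with Fourier series $\sum_{j\ge0}\phi_js^j$, $\phi_j$ real, let $L(\phi)$ be the $n\times n$ lower triangular matrix with entries $\phi_{t-u}$, $t\ge u$. It acts by multiplying a power series by $\phi$ and keeping the first $n$ coefficients. From this and Parseval's identity,

$$L(\phi\psi)=L(\phi)L(\psi),\qquad \|L(\phi)\|\le\|\phi\|_\infty. \tag{2.2}$$

Let $\mathcal A$ be the space of continuous such functions, with the supremum norm, and let $\mathcal A_0$ be the subspace on which $\phi_0=0$. By Fejér's theorem, polynomials are dense in each. With $F$ the spectral measure of $x_t$, define real bilinear forms on $\mathcal A$ by

$$Q_n(\phi,\psi)=\frac1n\{L(\phi)x\}'L(\psi)x,\qquad Q(\phi,\psi)=\int_{-\pi}^{\pi}\phi(e^{i\lambda})\overline{\psi(e^{i\lambda})}\,dF(\lambda).$$

Thus $s_n(\theta)=Q_n(\alpha(\theta),\alpha(\theta))$. Since $Q(s^j,\alpha)=Ex_{t-j}\varepsilon_t=0$ for $j\ge1$,

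$$Q(\phi,\alpha)=0,\qquad\phi\in\mathcal A_0. \tag{2.3}$$

**Theorem 1.** *The assumptions of this section imply that $\hat\theta_n\to\theta_0$ almost surely.*

*Proof.* We first show that, almost surely,

$$Q_n\to Q\quad\text{uniformly on compact subsets of }\mathcal A\times\mathcal A. \tag{2.4}$$

The ergodic theorem gives convergence at the countably many pairs $(s^j,s^k)$, and hence at all pairs of polynomials. By (2.2),

$$|Q_n(\phi,\psi)|\le n^{-1}\|x\|^2\,\|\phi\|_\infty\|\psi\|_\infty,$$

and $n^{-1}\|x\|^2$ converges. The $Q_n$ are thus equicontinuous and converge to $Q$ on a dense set, which gives (2.4).

By (2.1), $\{\alpha(\theta):\theta\in\Theta\}$ has compact closure in $\mathcal A$. So $s_n(\theta)$ converges uniformly to $S(\theta)=\int|\alpha(\theta)|^2dF$, which is continuous by dominated convergence. By (2.3),

$$S(\theta)=\sigma_0^2+\int|\alpha(\theta)-\alpha|^2\,dF.$$

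As $\varepsilon_t$ is white noise, $|\alpha|^2dF=\sigma_0^2\,d\lambda/2\pi$, so every set of positive Lebesgue measure has positive $F$-measure. Hence $\theta_0$ is the unique minimizer of $S$ on the compact set $\Theta$, and the theorem follows. □

## 3. Asymptotic normality

We keep the assumptions of Section 2 and add the following.

(i) The factorization (1.2) holds, and $x_t$ has spectral density $f(\lambda)=\sigma_0^2/\{2\pi|\alpha(e^{i\lambda};\theta_0)|^2\}$.

(ii) The point $\theta_0$ is interior to $\Theta$. For $\theta$ near $\theta_0$, $\alpha(s;\theta)$ has first and second derivatives in $\theta$, continuous in $(s,\theta)$.

(iii) With $\mathcal F_t$ generated by $x_u$, $u\le t$, we have $E(\varepsilon_t\mid\mathcal F_{t-1})=0$ and $E(\varepsilon_t^2\mid\mathcal F_{t-1})=\sigma_0^2$.

(iv) The following matrix is positive definite:

$$\Omega=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{\partial\log|\alpha(e^{i\lambda};\theta_0)|^2}{\partial\theta}\,\frac{\partial\log|\alpha(e^{i\lambda};\theta_0)|^2}{\partial\theta'}\,d\lambda. \tag{3.1}$$

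By (i), $1/\alpha$ is square integrable, and $x_t=\sum_j\beta_j\varepsilon_{t-j}$ where the $\beta_j$ are its Fourier coefficients. For $j<0$ we have $\sigma_0^2\beta_j=Ex_t\varepsilon_{t-j}=0$. In particular (iii) holds when the $\varepsilon_t$ are independent, as they are in [13].

We have read the bounds on $\alpha^*$ in [13] as uniform, and the continuity of derivatives as joint. Both readings hold in the setting of [12]. The matrix displayed in (3.1) of [13] has $p+1$ rows and the factor $1/2\pi$. The correct matrix is our (3.1), which agrees with the first expression in (3.7) of [12] and equals $\pi^2/6$ for fractional noise.

One more condition is needed. The proof in [13] uses the bound $Ed_t^2\le K/t$ (see (1.15) and (3.17) there). This is imported from [12], whose Assumption A4 requires, among other things, $\sum j^3|\alpha_j^*|<\infty$. Here $\sum_{j\ge0}\alpha^*_js^j$ is the Fourier series of $\alpha^*=(1-s)^{-\delta}\alpha$. We need only one of

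$$\sum_{j=1}^\infty j\,\alpha_j^{*2}<\infty, \tag{3.2}$$

$$D_n:=E\|d\|^2=o(n^{1/2-\delta}). \tag{3.3}$$

Condition (3.2) is weaker than the assumption in [12]. It holds whenever $\alpha^*$ is continuously differentiable on the circle, and so for fractional ARIMA models. Condition (3.3) is weaker than the bound used in [13].

**Theorem 2.** *Let the assumptions of Section 2 and (i)–(iv) hold, together with either (3.2) or (3.3). Then*

$$n^{1/2}(\hat\theta_n-\theta_0)\to_d N(0,\Omega^{-1}).$$

*Proof.* For any absolutely summable real sequence $c_j$ and any $m\ge1$,

$$E\Big(\sum_jc_jx_j\Big)^2=\int_{-\pi}^{\pi}\Big|\sum_jc_je^{ij\lambda}\Big|^2f(\lambda)\,d\lambda\le Km^{2\delta}\Big\{\sum_jc_j^2+\frac1m\Big(\sum_j|c_j|\Big)^2\Big\}. \tag{3.4}$$

Indeed $f(\lambda)\le K|\lambda|^{-2\delta}$, so $f\le Km^{2\delta}$ on $|\lambda|>1/m$, while the integral of $f$ over $|\lambda|\le1/m$ is at most $Km^{2\delta-1}$. Use Parseval's identity on the first set and the triangle inequality on the second.

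*Step 1: (3.2) implies (3.3).* Write $(1-s)^\delta=\sum b_js^j$, so that $|b_j|\le Kj^{-1-\delta}$ for $j\ge1$. Put

$$y_t=\sum_{j\ge0}b_jx_{t-j},\qquad w_t=\sum_{j\ge t}b_jx_{t-j}.$$

Taking $m=t$ in (3.4) gives $Ew_t^2\le K/t$. The series $y_t$ has bounded spectral density, and $\varepsilon_t=\sum_{j\ge0}\alpha_j^*y_{t-j}$ in mean square. By (2.2), $L(\alpha)x=L(\alpha^*)(y-w)$, and so

$$d=\{\varepsilon-L(\alpha^*)y\}+L(\alpha^*)w.$$

The $t$-th element of the vector in braces is $\sum_{j\ge t}\alpha_j^*y_{t-j}$, with variance at most $K\sum_{j\ge t}\alpha_j^{*2}$. Also $\|L(\alpha^*)\|\le K$. Therefore

$$D_n\le K\sum_{j\ge1}j\,\alpha_j^{*2}+K\sum_{t=1}^n\frac1t=O(\log n).$$

*Step 2: the truncation is negligible in the score.* The matrix $A=L(\alpha)$ is triangular with unit diagonal, and

$$x=A^{-1}(\varepsilon-d).$$

By (1.4), $d$ is $\mathcal F_0$-measurable. By (iii), $\varepsilon$ has mean zero and covariance matrix $\sigma_0^2I$ conditionally on $\mathcal F_0$. Hence, for every $c\in\mathbb R^n$,

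$$\sigma_0^2\|c'A^{-1}\|^2\le E(c'x)^2\le Kn^{2\delta}\|c\|^2.$$

The second inequality is (3.4) with $m=n$, since $(\sum|c_j|)^2\le n\|c\|^2$. Thus $\|A^{-1}\|\le Kn^\delta$.

Fix $\phi\in\mathcal A$ and put $M=L(\phi)A^{-1}$, so that $\|M\|\le Kn^\delta$ by (2.2). Then $d'L(\phi)x=d'M\varepsilon-d'Md$, and

$$E(d'M\varepsilon)^2=\sigma_0^2E\|M'd\|^2\le\sigma_0^2\|M\|^2D_n,\qquad E|d'Md|\le\|M\|D_n.$$

By (3.3) and $\delta<\frac12$,

$$E|d'L(\phi)x|\le Kn^\delta(1+D_n)=o(n^{1/2}). \tag{3.5}$$

*Step 3: the martingale term.* We claim that

$$Z_n(\phi):=n^{-1/2}\varepsilon'L(\phi)x\to_d N\big(0,\sigma_0^2Q(\phi,\phi)\big),\qquad\phi\in\mathcal A_0. \tag{3.6}$$

We use the theorem of Billingsley [2] and Ibragimov [10]: if $\xi_t$ are stationary ergodic martingale differences with finite variance $v$, then $n^{-1/2}\sum_{t=1}^n\xi_t\to_d N(0,v)$. If $\phi$ is a polynomial of degree $m$, the terms of $\varepsilon'L(\phi)x$ with $t>m$ are $\xi_t=\varepsilon_t\sum_{j=1}^m\phi_jx_{t-j}$, so (3.6) holds for polynomials. For any $\phi\in\mathcal A_0$, (iii) and (2.2) give

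$$EZ_n(\phi)^2=\sigma_0^2n^{-1}E\|L(\phi)x\|^2\le\sigma_0^2\|\phi\|_\infty^2Ex_0^2.$$

This bound is uniform in $n$, $Z_n$ is linear and $Q$ is continuous. So (3.6) extends from the polynomials to their closure $\mathcal A_0$.

*Step 4: Taylor expansion.* Write $\partial_k=\partial/\partial\theta_k$. By (ii), Fourier coefficients may be differentiated under the integral sign. Since $\alpha_0\equiv1$, the functions $\partial_k\alpha(\theta)$ and $\partial_k\partial_l\alpha(\theta)$ belong to $\mathcal A_0$, and they depend continuously on $\theta$ near $\theta_0$.

Put $\zeta_k=\partial_k\alpha(\theta_0)$ and $g_k=\zeta_k/\alpha$. The square integrable function $g_k$ has real Fourier coefficients, vanishing for $j\le0$, so $\int g_kg_l\,d\lambda=0$. As $\partial_k\log|\alpha|^2=g_k+\bar g_k$,

$$\sigma_0^2\Omega_{kl}=\frac{\sigma_0^2}{2\pi}\int_{-\pi}^{\pi}g_k\bar g_l\,d\lambda=Q(\zeta_k,\zeta_l). \tag{3.7}$$

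Let $U_n=\frac12n^{1/2}\,\partial s_n(\theta_0)/\partial\theta$. Its $k$-th element is $n^{-1/2}(\varepsilon-d)'L(\zeta_k)x$. Applying (3.5) and (3.6) to linear combinations of the $\zeta_k$, we obtain $U_n\to_d N(0,\sigma_0^4\Omega)$. Next,

$$\tfrac12\partial_k\partial_ls_n(\theta)=Q_n\big(\partial_k\alpha(\theta),\partial_l\alpha(\theta)\big)+Q_n\big(\partial_k\partial_l\alpha(\theta),\alpha(\theta)\big).$$

By (2.4) this converges almost surely, uniformly on a closed ball about $\theta_0$, to a continuous function. By (2.3) and (3.7), the value of that function at $\theta_0$ is $\sigma_0^2\Omega_{kl}$. By Theorem 1, $\hat\theta_n$ eventually lies inside the ball, and the gradient of $s_n$ then vanishes at $\hat\theta_n$. The mean value theorem, applied to each element of the gradient, gives

$$\{\sigma_0^2\Omega+o_p(1)\}\,n^{1/2}(\hat\theta_n-\theta_0)=-U_n, \tag{3.8}$$

and the theorem follows. □

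## 4. The need for a condition on the truncation

The following example plays no part in the proofs above. It shows that the choice between (3.2) and (3.3) cannot simply be deleted from Theorem 2.

**Theorem 3.** *There is a model with independent standard normal innovations, satisfying the assumptions of Section 2 and (i)–(iv), for which $n^{1/2}(\hat\theta_n-\theta_0)$ is not bounded in probability.*

*Proof.* Let $c_k=4^{-k}$. For positive integers $N_1<N_2<\cdots$ to be chosen, put

$$P_k(s)=1+c_k(1+s)s^{N_k},\qquad P=\prod_{k\ge1}P_k.$$

Any product of distinct $P_k$, and its reciprocal, is a power series whose absolute coefficients sum to at most $\prod_k(1-2c_k)^{-1}<\infty$. For this reason the constants below depend neither on $k$ nor on the choice of the $N_k$.

With $B$ the lag operator, let $x_t=(1-B)^{-1/4}P(B)\varepsilon_t$, so that $Ex_t^2\le K$. Take

$$\alpha(s;\theta)=\frac{(1-s)^{\theta_1}(1+\theta_2s)}{P(s)},\qquad\Theta=[\tfrac18,\tfrac38]\times[-\tfrac12,\tfrac12],\qquad\theta_0=(\tfrac14,0)'.$$

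Condition (2.1) holds because the coefficients of $(1-s)^{\theta_1}$ are $O(j^{-9/8})$ uniformly on $\Theta$. Condition (iv) holds because $\log|1-e^{i\lambda}|^2$ and $\cos\lambda$ are linearly independent. The other assumptions are immediate.

Write $e_t=e_t(\theta_0)$. The second element of $U_n$ is $n^{-1/2}\sum_{t=2}^ne_te_{t-1}$. The derivation of (3.8) used neither (3.2) nor (3.3), so it suffices to make this element diverge in probability along $n=N_k$.

Given $N_1,\dots,N_{k-1}$, let $\psi=(1-s)^{1/4}/\prod_{l<k}P_l$. Its coefficients are absolutely summable, so we can choose $n=N_k\ge c_k^{-6}$ so large that

$$\frac1n\sum_{t=1}^n\Big(\sum_{j\ge t}|\psi_j|\Big)^2\le c_k^6. \tag{4.1}$$

Having chosen the whole sequence in this way, fix $k$, keep $n=N_k$, and put

$$z_t=\psi(B)x_t=\prod_{l\ge k}P_l(B)\,\varepsilon_t.$$

The coefficients of $\psi$ and $\alpha$ agree for $j<n$. Hence $z_t-e_t=\sum_{j\ge t}\psi_jx_{t-j}$ for $1\le t\le n$, and (4.1) gives $n^{-1}E\|z-e\|^2\le Kc_k^6$.

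The series $z_t$ is Gaussian with spectral density at most $K$, so

$$\operatorname{var}\Big(\frac1n\sum_{t=2}^nz_tz_{t-1}\Big)\le\frac2n\sum_{j\in\mathbb Z}(Ez_0z_j)^2\le\frac Kn\le Kc_k^6.$$

Its moving average coefficients are nonnegative, and those at lags $N_k$ and $N_k+1$ are at least $c_k$. Thus $Ez_1z_0\ge c_k^2$. Combining these bounds with the Schwarz inequality, as $k\to\infty$,

$$\frac1n\sum_{t=2}^ne_te_{t-1}=\frac{n-1}{n}Ez_1z_0+O_p(c_k^3)\ge c_k^2\{\tfrac12+o_p(1)\}.$$

Since $n^{1/2}c_k^2\ge c_k^{-1}\to\infty$, the proof is complete. □

## References

[1] Bardet, J.-M. and Tchabo Mbienkeu, Y. G. (2023). Quasi-maximum likelihood estimation of long-memory linear processes. arXiv:2310.14711.

[2] Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* **12** 788–792.

[3] Boubacar Maïnassara, Y., Esstafa, Y. and Saussereau, B. (2019). Estimating FARIMA models with uncorrelated but non-independent error terms. arXiv:1910.07213.

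[4] Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. *Ann. Statist.* **17** 1749–1766.

[5] Fox, R. and Taqqu, M. S. (1986). Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. *Ann. Statist.* **14** 517–532.

[6] Giraitis, L. and Surgailis, D. (1990). A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. *Probab. Theory Related Fields* **86** 87–104.

[7] Godet, F. (2007). Linear prediction of long-memory processes: asymptotic results on mean-squared errors. arXiv:0705.1927.

[8] Hannan, E. J. (1973). The asymptotic theory of linear time-series models. *J. Appl. Probab.* **10** 130–145.

[9] Hualde, J. and Robinson, P. M. (2011). Gaussian pseudo-maximum likelihood estimation of fractional time series models. *Ann. Statist.* **39** 3152–3181.

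[10] Ibragimov, I. A. (1963). A central limit theorem for a class of dependent random variables. *Theory Probab. Appl.* **8** 83–89.

[11] Johansen, S. and Nielsen, M. Ø. (2016). The role of initial values in conditional sum-of-squares estimation of nonstationary fractional time series models. *Econometric Theory* **32** 1095–1139.

[12] Robinson, P. M. (2005). Efficiency improvements in inference on stationary and nonstationary fractional time series. *Ann. Statist.* **33** 1800–1842.

[13] Robinson, P. M. (2006). Conditional-sum-of-squares estimation of models for stationary time series with long memory. In *Time Series and Related Topics*. IMS Lecture Notes Monogr. Ser. **52** 130–137. arXiv:math/0702782.
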